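# On the Optimal Precision of Phantom Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit models are often trained with the phantom gradient, which replaces the Jacobian-inverse by $k$ terms of a $\lambda$-damped Neumann series. Existing guarantees treat it as a cheap substitute, and they improve as it approaches the exact gradient. *If the backward pass were free, how precise should the gradient be?* We answer this question for a family of contractive tanh networks. Up to constant factors, we determine the error of optimally tuned SGD after $N$ samples as a function of $k$, $\lambda$ and the contraction constant $L$. When $L$ is close to one, the exact gradient and the one-step gradient both have error $N^{-1/2}$. The intermediate depth $\lambda k\asymp N^{2/5}$ has error $N^{-3/5}$, and it is minimax optimal for every $L$. We also show that individual training examples can confine the exact gradient flow to within $O(1/N)$ of its initialization, in these networks and in general implicit models whose equilibria fold.

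## 1 Introduction

A deep equilibrium model [1] outputs the fixed point of a learned map. Differentiating that output requires a linear solve with $I-\partial\mathcal F/\partial h$. Geng et al. [2] replaced the solve by a few damped iterations and called the result the *phantom gradient*. It is faster, and on their vision benchmarks it is also more accurate on test data. They describe the choice of its depth $k$ and damping $\lambda$ as a compromise between precision and conditioning.

The available theory covers only the precision side of this compromise. It gives conditions for descent and bounds the damage caused by truncation [2–6]. Such results cannot show that a truncated gradient learns more from the same data than the exact one. They also say little when the Jacobian has spectral radius near one, a regime that trained models reach in practice [2, 7].

This work studies the depth as a statistical parameter. We fix the number of samples, ignore the cost of the backward pass, and allow each gradient its own best step sizes. The results are as follows.

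1. For contractive single-index networks of any width, the error of SGD is an explicit function of $K=\min\{\lambda k,(1-L)^{-1}\}$. It first decreases and then increases. The upper and lower bounds match without logarithmic factors.
2. The depth $\lambda k\asymp N^{2/5}$ is optimal among all estimators, uniformly in $L$. SGD with the exact gradient is optimal if and only if $(1-L)^{-1}=O(N^{2/5})$.
3. Reusing the data need not repair the exact gradient. Its full-batch flow can be trapped at distance $O(1/N)$ from the initialization. We prove this also for arbitrary smooth architectures with suitable folds, where a phantom gradient of fixed depth keeps moving.

## 2 Method

### 2.1 Inspection of the Phantom Gradient

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. An input is a pair $(x,u)$ with $\|x\|\le1$ and $\mathbb E[xx^\top]\succeq\nu I$ for some $\nu>0$. The offset $u$ is uniform on $[-2,2]$ and independent of $x$. For $\theta\in\Theta$, consider

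$$
h^*=\mathcal F(h^*,z)=\tanh(LPh^*+za),\qquad z=u+\langle\theta,x\rangle,\qquad \psi(z)=\langle v,h^*\rangle. \tag{1}
$$

Here $P$ is any row-stochastic $n\times n$ matrix, $a\in[1/2,1]^n$, $v$ is a probability vector, and $L\in[1/2,1)$. These quantities are fixed and known. The module is an $L$-contraction in the maximum norm. Its simplest instance is the neuron $h^*=\tanh(Lh^*+z)$.

Labels come from an unknown $\theta^*\in\Theta$:

$$
y=\psi(z^*)+\xi,\qquad z^*=u+\langle\theta^*,x\rangle,
$$

where $\xi\sim\mathcal N(0,1)$ is independent of the input. The risk is $\mathcal R(\theta)=\frac12\mathbb E(\psi(z)-y)^2$.

We assume an exact forward solver, so the unrolling-based and Neumann-series-based phantom gradients of [2] coincide. With Jacobians acting on column vectors, both equal

$$
g(\theta)=\varphi(z)\,(\psi(z)-y)\,x,\qquad 
\varphi(z)=\lambda v^\top\sum_{j=0}^{k-1}B^j\frac{\partial\mathcal F}{\partial z},\qquad 
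B=\lambda\frac{\partial\mathcal F}{\partial h}+(1-\lambda)I. \tag{2}
$$

We take $\lambda\in(0,1]$ and $\lambda k\ge1$. The one-step gradient is $k=\lambda=1$. The exact gradient is $k=\infty$, for which $\varphi=\psi'$. Define the *effective depth*

$$
K=\min\{\lambda k,\ (1-L)^{-1}\}.
$$

In statements about (1), the positive constants $c,C,N_0$ and those implied by $\asymp$ depend only on $\nu$. Appendix A lists the notation, and Appendix B contains all proofs.

### 2.2 Motivation

The following calculation is only a guide to the theorems. For $L$ near one, the equilibrium responds to its input like $z^{1/3}$. The exact sensitivity is then about $|z|^{-2/3}$, and the phantom sensitivity is about $\min\{K,|z|^{-2/3}\}$.

Examples with $z\approx0$ carry the most information about $\theta^*$, and a deeper backward pass gives them more weight. However, depth $K$ singles out the window $|z|\lesssim K^{-3/2}$ around the *current* parameter. Once this window is narrower than the parameter error, further depth amplifies label noise without adding signal. The best possible error turns out to be $N^{-3/5}$, which suggests $K=N^{2/5}$.

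### 2.3 Convergence Theory

Consider projected SGD with one fresh sample at each step:

$$
\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta_t\,g_t(\theta_t)\big),\qquad t=0,\dots,N-1. \tag{3}
$$

A *schedule* is any deterministic sequence $\eta_t\ge0$. Put

$$
r(N,K)=\begin{cases}
N^{-1/2}K^{-1/4}, & 1\le K\le N^{2/5},\\
N^{-3/4}K^{3/8}, & N^{2/5}\le K\le N^{2/3},\\
N^{-1/2}, & K\ge N^{2/3}.
\end{cases} \tag{4}
$$

**Theorem 1.** *The following hold for (3).*

*(i) For every $A\ge1$ there is a schedule, depending only on $N,K,A,\nu$, such that for all $\theta_0,\theta^*\in\Theta$,*

$$
\Pr\big(\|\theta_N-\theta^*\|>A\,r(N,K)\big)\le C/A.
$$

*(ii) Suppose $N\ge N_0$, $\|\theta^*\|\le1/2$ and $\|\theta_0-\theta^*\|\ge1/2$. Then every schedule satisfies*

$$
\Pr\big(\|\theta_N-\theta^*\|\ge c\,r(N,K)\big)\ge c.
$$

**Remark 1.** The lower bound holds for each such instance, even if the schedule is non-monotone and chosen with knowledge of $\theta^*$. It is not caused by a bad population landscape. By Lemma 2, the mean gradient vanishes only at $\theta^*$, for every depth including $k=\infty$.

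### 2.4 Optimal Depth of the Phantom Gradient

Let $r^*=\max\{N^{-1/2}(1-L)^{1/4},\,N^{-3/5}\}$.

**Theorem 2.** *Every estimator $\hat\theta$ based on $N$ samples satisfies*

$$
\sup_{\|\theta^*\|\le1/2}\Pr\big(\|\hat\theta-\theta^*\|\ge c\,r^*\big)\ge\tfrac14.
$$

*For $k=\lceil N^{2/5}/\lambda\rceil$ we have $r(N,K)\asymp r^*$, uniformly in $L$ and $\lambda$. For the exact gradient,*

$$
\frac{r(N,K)}{r^*}=\max\Big\{1,\ \min\big\{\big((1-L)N^{2/5}\big)^{-3/8},\ N^{1/10}\big\}\Big\}.
$$

**Remark 2.** Theorem 3 of [2] bounds an average squared gradient norm by $O(\epsilon+\log N/\sqrt N)$, where $\epsilon$ is the gradient approximation error. That bound is best at $\epsilon=0$. There is no contradiction, since its constants include the variance of the exact gradient, which in (1) is of order $(1-L)^{-1/2}$.

### 2.5 General Condition for Trapping

One might hope to remove the noise of the exact gradient by using full batches and small steps. We therefore consider, on a fixed training set, the flow

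$$
\dot\theta=-G_N(\theta),\qquad G_N(\theta)=\frac1N\sum_{i=1}^N g_i(\theta). \tag{5}
$$

**Theorem 3.** *In model (1), let $d=1$, $|\theta_0|\le1/2$ and $1\le A\le N/2$. With probability at least $1-2e^{-cA}-CAN/K$, the flow (5) satisfies $|\theta(t)-\theta_0|\le A/N$ for all $t\ge0$.*

Thus, when $(1-L)^{-1}\gg N$, the exact flow hardly moves. Without contraction, this effect does not require a finely tuned constant or a particular architecture.

Let $\mathcal F(h,x,\theta)$ and $\mathcal L(h,y)$ now be any smooth module and loss, in any dimensions. A solver returns an equilibrium $h^*(x,\theta)$. Assume that the data and the returned equilibria for $\theta$ near $\theta_0$ are bounded.

Call a sample *$\rho$-regular* if, on $\|\theta-\theta_0\|\le\rho$, its equilibrium is continuous and $I-\partial\mathcal F/\partial h$ is invertible.

Call $(\bar x,\bar y)$ a *blocking fold* if there are locally defined smooth functions $\mu$ and $H$ with the following properties:

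- $\mu(\bar x,\theta_0)=0$, and both $\nabla_x\mu$ and $\nabla_\theta\mu$ are nonzero there.
- Where $\mu>0$, we have $h^*=H(\sqrt{\mu(x,\theta)},x,\theta)$ and $I-\partial\mathcal F/\partial h$ is invertible.
- $\partial_s\mathcal L(H(s,\bar x,\theta_0),\bar y)<0$ at $s=0$.

The first two properties describe a branch of an ordinary saddle-node bifurcation. The third says that the loss rises toward the fold. We call $\nabla_\theta\mu(\bar x,\theta_0)$ the *normal* of the fold.

**Theorem 4.** *Suppose a sample fails to be $\rho$-regular with probability $O(\rho)$. Suppose also that there are finitely many blocking folds whose normals positively span $\mathbb R^d$. Near each of them, assume that $x$ has a density bounded below and that each neighborhood of $\bar y$ has conditional probability bounded below.*

*(i) There are $R,c>0$ such that, for all large $N$, with probability at least $c$ the exact gradient flow from $\theta_0$ exists for all time and stays within $R/N$ of $\theta_0$.*

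*(ii) Fix a finite $k$ and a damping $\lambda$ whose mean phantom gradient $G$ at $\theta_0$ is nonzero. There is $\rho_0>0$ such that, with probability tending to one, $\langle G_N(\theta),G\rangle\ge\|G\|^2/2$ throughout $\|\theta-\theta_0\|\le\rho_0$. Full-batch phantom descent therefore leaves this ball, however small its constant step size.*

**Remark 3.** The assumptions on regularity and folds hold, for example, for $h^*=\tanh(2h^*+u+\langle\theta,x\rangle)$ solved by iteration from $h=-1$. Take $\theta_0\in\Theta$, $x$ uniform in the unit ball, $u$ as before, the square loss, and labels $\pm1$ flipped with a fixed probability in $(0,1/2)$. The lower branch folds at $h=-1/\sqrt2$, the label $-1$ is blocking, and the normals are $-x$.

## 3 Comparison of Gradients

Table 1 evaluates the theorems in the nearly critical regime. Its entries are proved orders of magnitude, and we report no experiments. The last column follows from Lemma 2(c).

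*Table 1: Optimally tuned SGD on model (1) when $(1-L)^{-1}\ge N^{2/3}$.*

| Gradient | $\lambda k$ | Parameter error | Excess risk |
|---|---|---|---|
| One-step | $1$ | $N^{-1/2}$ | $N^{-5/6}$ |
| Phantom | $N^{2/5}$ | $N^{-3/5}$ | $N^{-1}$ |
| Exact | $\infty$ | $N^{-1/2}$ | $N^{-5/6}$ |

**Cheap or Exact?** In this regime, solving the backward system exactly gives the same rate as omitting the solve. Every depth $\lambda k=N^\gamma$ with $0<\gamma<2/3$ beats both by a power of $N$.

**Role of Damping.** The two hyperparameters affect the rates only through $\lambda k$. Up to constants, halving the damping factor is equivalent to halving the number of steps.

## 4 Related Work

**Inexact Gradients for Implicit Models.** The phantom gradient, and the idea that precision should be balanced against conditioning, are due to Geng et al. [2]. Descent conditions and approximation bounds for truncated or one-step gradients appear in [3–5]. Gelphman et al. [6] prove convergence of stochastic one-step training to stationary points in optimal control. Dandapanthula and Ramdas [8] analyze exact gradient descent for linear and single-index equilibrium models. Silva [9] modifies the adjoint response of nearly critical models. We know of no earlier result that gives the optimal depth in terms of sample size, or that separates a truncated implicit gradient from the exact one for every schedule.

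**Bifurcations in Training.** Large gradients and loss jumps at bifurcations are well documented for recurrent networks [10–12]. Metz et al. [13] show that exact gradients through dynamical systems can have prohibitive variance. Theorems 3 and 4 add a finite-sample consequence: the singularities of individual examples can enclose the initialization in a cell that shrinks as data are added.

**Nonregular Estimation and Heavy Tails.** The rate $N^{-3/5}$ for locating a cube-root cusp is classical [14, 15]. The minimax bound in Theorem 2 is Le Cam's two-point argument, included to obtain uniformity in $L$. The idea that smoothing a singular criterion can improve an estimator appears in Horowitz [16]. The monotonicity behind Lemma 2(a) is that of GLM-tron [17].

Fatkhullin et al. [18] give sharp worst-case rates for SGD under moment bounds, including lower bounds over deterministic schedules. Here the depth changes the mean field and the noise together, and Theorem 1 determines their joint effect on each instance.

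## 5 Limitation and Future Work

The sharp rates concern a correctly specified single-index model with fixed nonnegative recurrent weights. Its nearly critical inputs lie along a hypersurface, and the exponents depend on that geometry. Theorem 1(ii) concerns the last iterate of SGD with deterministic steps. It does not cover clipping, normalization or averaging.

Theorems 3 and 4(i) concern the vanishing-step limit, and a large step can jump over a fold. Open directions include (1) the optimal depth under misspecification, (2) learning the recurrent weights as well, and (3) trapping with probability tending to one when $d\ge2$.

## 6 Conclusion

A gradient can be too precise for the amount of data available. For the networks studied here, the best phantom depth grows as $N^{2/5}$. Near criticality it attains a minimax rate that SGD with the exact gradient misses under every schedule.

## A Table of Notations

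| Symbol | Definition | Meaning |
|---|---|---|
| $\varepsilon$ | $1-L$ | Contraction margin |
| $\Delta$ | $\theta-\theta^*$ | Parameter error |
| $m$ | $\varphi(z)(\psi(z)-\psi(z^*))x$ | Noiseless gradient, so $g=m-\xi\varphi(z)x$ |
| $w(z)$ | $\min\{K,\lvert z\rvert^{-2/3}\}$ | Sensitivity profile |
| $\kappa(\delta)$ | $\min\{K^{1/2},\delta^{-1/3}\}$ | Curvature at distance $\delta$ |
| $\kappa_\infty$ | $\kappa$ with $K=1/\varepsilon$ | Curvature of the risk |
| $p(\delta)$ | $\delta\kappa(\delta)$ | Signal at distance $\delta$ |
| $b(s)$ | $\min\{s^2K^{1/2},s^{3/2}\}$ | Noise at relative step size $s$ |

For $A\ge1$, these definitions give

$$
p(A\delta)\ge A^{2/3}p(\delta),\qquad A^{3/2}b(s)\le b(As)\le A^2b(s). \tag{6}
$$

Write $r=r(N,K)$, so that $N^{-3/5}\le r\le N^{-1/2}$. In the first two cases of (4), $p(r)=N^{-1/2}K^{1/4}$. In the third, $p(r)=N^{-1/3}$. Substitution shows that in every case

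$$
N\,b(s_N)=1,\qquad\text{where } s_N=\frac1{N\,p(r)}. \tag{7}
$$

## B Proof of Theorems

### B.1 Preparations

**Lemma 1.** *For $|z|\le3$, we have $\varphi(z)\asymp w(z)$. In particular, $\psi'(z)\asymp\min\{1/\varepsilon,|z|^{-2/3}\}$, so $c\,w(z)\le\psi'(z)\le C|z|^{-2/3}$.*

*Proof.* By symmetry, assume $z\ge0$. Let $\tau(z)\in[0,4]$ solve $\tau=L\tanh\tau+z$. Then

$$
z=\int_0^\tau(\varepsilon+L\tanh^2t)\,dt\asymp\varepsilon\tau+\tau^3.
$$

Considering $\tau^2\le\varepsilon$ and $\tau^2>\varepsilon$ separately gives $\varepsilon+\tau^2\asymp\varepsilon+z^{2/3}$.

The preactivation vector in (1) is the fixed point of $t\mapsto LP\tanh t+za$. This contraction preserves order and maps the box $[\tau(z/2),\tau(z)]^n$ into itself. Its fixed point therefore satisfies

$$
s_i:=1-L\operatorname{sech}^2t_i\asymp\varepsilon+z^{2/3}\qquad\text{for all }i.
$$

The matrix $B$ is nonnegative with row sums $1-\lambda s_i$. Hence the entries of $B^j\mathbf 1$ lie between $(1-\lambda\max_i s_i)^j$ and $(1-\lambda\min_i s_i)^j$. The entries of $\partial\mathcal F/\partial z$ lie in $[\frac12\operatorname{sech}^2 4,\,1]$. Finally, for $0<s\le1$,

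$$
\lambda\sum_{j<k}(1-\lambda s)^j=\frac{1-(1-\lambda s)^k}{s}\asymp\min\{\lambda k,1/s\}.
$$

Inserting these bounds in (2) proves the claim, including the case $k=\infty$. ∎

**Lemma 2.** *For all $\theta,\theta^*\in\Theta$ and $s>0$:*

*(a) $\langle\mathbb Eg,\Delta\rangle\ge c_0\kappa(\|\Delta\|)\|\Delta\|^2$, $\ \mathbb E\|m\|\le Cp(\|\Delta\|)$, and $\mathbb E\|g\|\le C_0$.*

*(b) $\mathbb E\min\{\|sg\|^2,\|sg\|\}\le Cb(s)$, and $\mathbb E\min\{1,s^2\varphi(z)^2\|x\|^2\}\asymp\min\{1,b(s)\}$.*

*(c) $\mathcal R(\theta)-\mathcal R(\theta^*)=\frac12\mathbb E(\psi(z)-\psi(z^*))^2\asymp\kappa_\infty(\|\Delta\|)\|\Delta\|^2$.*

*Proof.* Given $x$, the variable $z$ has density $1/4$ on an interval containing $[-1,1]$. Both $z$ and $z^*=z-D$ lie in $[-3,3]$, where $D=\langle\Delta,x\rangle$. We will use $\int_{\mathbb R}w^2=8K^{1/2}$ and

$$
\int_{\mathbb R}w(z)\,|z-t|^{-2/3}\,dz\le C\kappa(|t|). \tag{8}
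$$

To prove (8), note that the region $|z-t|\le K^{-3/2}$ contributes at most $6K^{1/2}$. Elsewhere the second factor equals $w(z-t)$, so Cauchy–Schwarz bounds the contribution by $8K^{1/2}$. On the other hand, $w(z)\le|z|^{-2/3}$ and scaling bound the whole integral by $C|t|^{-1/3}$.

(a) Let $I=\mathbb E[\varphi(z)|\psi(z)-\psi(z-D)|\mid x]$. Lemma 1 and (8) give

$$
I\le C\int_0^{|D|}\kappa(t)\,dt\le Cp(|D|).
$$

For the reverse bound, put $\ell=\frac12\max\{|D|,K^{-3/2}\}\le1$. On $[-3\ell,3\ell]$ we have $w\ge c\ell^{-2/3}$. Thus, for $|z|\le\ell$,

$$
\varphi(z)\ge c\ell^{-2/3},\qquad|\psi(z)-\psi(z-D)|\ge c|D|\ell^{-2/3}. \tag{9}
$$

It follows that $I\ge c|D|\ell^{-1/3}\ge cp(|D|)$. Since $\psi$ is increasing, $\kappa$ is nonincreasing and $|D|\le\|\Delta\|$,

$$
\langle\mathbb Eg,\Delta\rangle=\mathbb E[|D|I]\ge c\kappa(\|\Delta\|)\,\mathbb ED^2\ge c\nu\kappa(\|\Delta\|)\|\Delta\|^2.
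$$

Also $\mathbb E\|m\|\le\mathbb EI\le Cp(\|\Delta\|)$. The last claim follows from $\|g\|\le C(2+|\xi|)w(z)$ and the local integrability of $|z|^{-2/3}$.

(b) For $T>0$,

$$
\int\min\{T^2w^2,Tw\}\le\min\Big\{8T^2K^{1/2},\ \int\min\{T^2|z|^{-4/3},T|z|^{-2/3}\}\,dz\Big\}\le Cb(T).
$$

Take $T=Cs(2+|\xi|)$, apply (6), and average over $\xi$. This proves the first claim. The upper bound in the second follows from the same integral, because $\min\{1,t^2\}\le\min\{t^2,t\}$ for $t\ge0$.

For the lower bound, first let $s\le1$ and $\ell=\max\{s,1/K\}^{3/2}$. On $|z|\le\ell$ we have $sw(z)\ge\min\{1,sK\}$. The expectation is therefore at least

$$
c\,\mathbb E\|x\|^2\,\ell\min\{1,s^2K^2\}\ge c\nu\,b(s).
$$

For $s>1$, use monotonicity in $s$ and $b(1)=1$.

(c) Apply (8) and (9) with $K=1/\varepsilon$. Writing the square as a double integral of $\psi'$ gives

$$
\mathbb E[(\psi(z)-\psi(z-D))^2\mid x]\le C\int_0^{|D|}\!\!\int_0^{|D|}\kappa_\infty(|t-t'|)\,dt\,dt'\le CD^2\kappa_\infty(|D|).
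$$

Squaring the second inequality in (9) and integrating over $|z|\le\ell$ gives the matching lower bound. Average over $x$ as in (a). ∎

### B.2 Proof of Theorem 1(i)

We show that the iterates are likely to remain in a shrinking ball. We may assume $A>4$ and $Ar<2$, since otherwise the claim is trivial for $C\ge4$. Define

$$
t_0=\frac{N\sqrt A\,r}{1-\sqrt A\,r},\qquad\rho_t=\frac{\sqrt A\,t_0}{t_0+t},\qquad\eta_t=\frac1{c_0\,\kappa(\rho_t)\,(t_0+t+1)}.
$$

Then $t_0\ge Nr\ge1$, $\rho_0=\sqrt A$ and $\rho_N=Ar$. Let $Y_t=\|\Delta_t\|^2/\rho_t^2$ before this ratio first reaches or exceeds one, and let $Y_t=1$ from then on. In particular, $Y_0\le4/A$.

For vectors $U,W$ with $\|U\|\le2$,

$$
\min\{1,\|U-W\|^2\}\le\|U\|^2-2\langle U,W\rangle+5\min\{\|W\|^2,\|W\|\}. \tag{10}
$$

If $\|W\|\le1$, this follows by expanding the square. Otherwise the right side is at least $\|W\|>1$.

Suppose $Y_t<1$ and put $\gamma_t=1/(t_0+t+1)\le1/2$, so that $\rho_{t+1}=(1-\gamma_t)\rho_t$. Apply (10) with $U=\Delta_t/\rho_{t+1}$ and $W=\eta_tg_t/\rho_{t+1}$. Projection does not increase the distance to $\theta^*$, so Lemma 2 yields

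$$
\mathbb E[Y_{t+1}\mid\theta_0,\dots,\theta_t]\le\frac{1-2\gamma_t}{(1-\gamma_t)^2}Y_t+Cb\Big(\frac{\eta_t}{\rho_{t+1}}\Big)\le Y_t+Cb\Big(\frac{\eta_t}{\rho_{t+1}}\Big).
$$

The final bound also holds when $Y_t=1$.

Let $f_t=(t_0+t)/(t_0+N)$, which is at least $(t+1)/(N+1)$. Since $\rho_t=Ar/f_t$, (6) gives

$$
\frac{\eta_t}{\rho_{t+1}}=\frac1{c_0\,p(\rho_t)(t_0+t)}\le\frac{s_N}{c_0A^{2/3}f_t^{1/3}}.
$$

By (6) and (7), $b(\eta_t/\rho_{t+1})\le Cf_t^{-2/3}/(AN)$. As $\sum_{t<N}f_t^{-2/3}\le6N$, we conclude that

$$
\Pr(\|\Delta_N\|>Ar)\le\mathbb EY_N\le C/A.\qquad∎
$$

### B.3 Proof of Theorem 1(ii)

Let $\delta=\chi r$, with a constant $\chi\in(0,1]$ chosen below. Define

$$
V(\Delta)=e^{-\|\Delta\|^2/(2\delta^2)},\qquad q_t=1-\mathbb EV(\Delta_t),\qquad\alpha_t=\eta_t\kappa(\delta),\qquad\beta_t=\min\{1,b(\eta_t/\delta)\}.
$$

The numbers $\alpha_t$ and $\beta_t$ measure the drift and the noise of a step at scale $\delta$. We bound $q_N$ from below.

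**A single step.** Condition on $\theta_t$ and on the new input. Before projection, the next error is $\tilde\Delta+\eta_t\xi\varphi(z)x$, where $\tilde\Delta=\Delta_t-\eta_tm$. Put

$$
\omega=\frac{\eta_t^2\varphi(z)^2\|x\|^2}{\delta^2+\eta_t^2\varphi(z)^2\|x\|^2},\qquad\tilde V=V(\tilde\Delta).
$$

A Gaussian integral in the direction of $x$, followed by the weighted arithmetic–geometric mean inequality, gives

$$
\begin{aligned}
\mathbb E_\xi V(\tilde\Delta+\eta_t\xi\varphi x)
&\le\sqrt{1-\omega}\;\tilde V^{1-\omega}\\
&\le(1-\tfrac\omega2)\big(\tilde V+\omega(1-\tilde V)\big)\\
&\le\tilde V+\omega(1-\tilde V)-\tfrac\omega2\tilde V.
\end{aligned}\tag{11}
$$

The last expression is 1-Lipschitz in $\tilde V$. Moreover,

$$
|\tilde V-V(\Delta_t)|\le\frac{2\eta_t\|m\|}{\max\{\delta,\|\Delta_t\|\}}. \tag{12}
$$

Indeed, $\|\nabla V(\zeta)\|\le\min\{1/\delta,1/\|\zeta\|\}$. This gives the bound with denominator $\delta$, and also the one with denominator $\|\Delta_t\|$ when $\eta_t\|m\|\le\|\Delta_t\|/2$. In the remaining case, use $0\le V\le1$.

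By Lemma 2(a), the conditional expectation of (12) is at most $C\alpha_t$. By Lemma 2(b), $\mathbb E[\omega\mid\theta_t]\asymp\beta_t$. If the projection is active, its output is at distance at least $1/2$ from $\theta^*$. It therefore raises $V$ by at most $e^{-1/(8\delta^2)}\le e^{-N/8}$.

Consequently there are constants $c_1>0$, $C_1\ge2$ and $C_2$, independent of $\chi$, such that

$$
\begin{aligned}
q_{t+1}&\ge q_t+\beta_t(c_1-C_1q_t)-C_2\alpha_t-e^{-N/8},\\
q_{t+1}&\ge c_1\beta_t-e^{-N/8}.
\end{aligned}
$$

The second inequality uses that the middle line of (11) is at most $1-\omega/2$.

Set $\bar q=c_1/C_1$ and $\Gamma_t=\max\{\bar q-q_t,0\}$. Call a step *long* if $\beta_t>1/C_1$, and *short* otherwise. Then

$$
\Gamma_{t+1}\le\begin{cases}
e^{-N/8}&\text{for a long step},\\
(1-C_1\beta_t)\Gamma_t+C_2\alpha_t+e^{-N/8}&\text{for a short step}.
\end{cases}\tag{13}
$$

A short step has $\eta_t<\delta$. Hence $\beta_t=b(\eta_t/\delta)$ and $\alpha_t\le\delta^{2/3}\le N^{-1/3}$.

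**The final steps.** Choose

$$
\gamma=\min\Big\{1,\frac{\bar q}{8C_2},\frac1{8C_0}\Big\},\qquad\chi=(\gamma/2)^{3/2}.
$$

Take $N_0$ so that $N^{-1/3}\le\gamma$ and $Ne^{-N/8}\le\bar q/10$ for $N\ge N_0$. Let $T$ be the largest index for which step $T$ is long or $\sum_{t=T}^{N-1}\alpha_t\ge\gamma$.

*Case 1: there is no such index.* Since $\kappa(\delta)\ge1$, we have $\sum_t\eta_t<\gamma$. Thus $\mathbb E\|\theta_N-\theta_0\|\le C_0\gamma\le1/8$. Markov's inequality gives $\Pr(\|\Delta_N\|\ge1/4)\ge1/2$, which proves the claim.

*Case 2: step $T$ is long.* All later steps are short and have total drift below $\gamma$. By (13), $\Gamma_N\le C_2\gamma+Ne^{-N/8}\le\bar q/2$.

*Case 3: step $T$ is short.* All steps from $T$ onward are short, and $\gamma\le\sum_{t\ge T}\alpha_t\le2\gamma$. By (6),

$$
\bar s:=\frac1{2N}\sum_{t\ge T}\frac{\eta_t}\delta\ge\frac\gamma{2Np(\delta)}\ge\frac{\gamma\,s_N}{2\chi^{2/3}}=s_N.
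$$

The terms with $\eta_t/\delta\ge\bar s$ sum to at least $N\bar s$. Since $b(s)/s$ is increasing, (7) gives $\sum_{t\ge T}\beta_t\ge Nb(\bar s)\ge1$. Iterating (13), we obtain

$$
\Gamma_N\le\bar qe^{-2}+2C_2\gamma+Ne^{-N/8}\le\bar q/2.
$$

In Cases 2 and 3 we have $q_N\ge\bar q/2$. Since $1-V(\Delta)\le\min\{1,\|\Delta\|^2/(2\delta^2)\}$, it follows that

$$
\Pr\big(\|\Delta_N\|\ge\delta\sqrt{\bar q/2}\big)\ge\bar q/4.\qquad∎
$$

### B.4 Proof of Theorem 2

The definition of $r^*$ gives $N(r^*)^2\kappa_\infty(r^*)\le1$. Choose two parameters of norm at most $1/2$ at distance $\chi r^*$, where $\chi\le1$. By Lemma 2(c), the Kullback–Leibler divergence between their $N$-sample laws is at most

$$
CN(\chi r^*)^2\kappa_\infty(\chi r^*)\le C\chi^{5/3}.
$$

For a small constant $\chi$, Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two laws, any estimator therefore has error at least $\chi r^*/2$ with probability at least $1/4$.

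If $k=\lceil N^{2/5}/\lambda\rceil$, then $K\asymp\min\{N^{2/5},1/\varepsilon\}$. For the exact gradient, $K=1/\varepsilon$. Substitution in (4) gives the remaining statements. ∎

### B.5 Proof of Theorem 3

Call sample $i$ a *right wall* if

$$
|x_i|\ge\sqrt{\nu/2},\qquad\xi_i\operatorname{sign}(x_i)\le-2,\qquad\vartheta_i:=-u_i/x_i\in(\theta_0,\theta_0+A/N].
$$

Since $\Pr(|x|\ge\sqrt{\nu/2})\ge\nu/2$, this event has probability $\asymp A/N$. A right wall therefore exists with probability at least $1-e^{-cA}$.

At $\theta=\vartheta_i$ we have $z_i=0$ and $\psi(0)=0$. Also $y_i\operatorname{sign}(x_i)\le-1$, because $|\psi|\le1$. Lemma 1 gives $g_i(\vartheta_i)\ge cK$.

The other samples are independent of sample $i$. By Lemma 2(a) and Markov's inequality, $\sum_{j\ne i}|g_j(\vartheta_i)|\ge cK$ has conditional probability at most $CN/K$. A union bound shows that, outside an event of probability $CAN/K$, every right wall satisfies $G_N(\vartheta_i)>0$.

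The flow cannot cross such a point from left to right. The symmetric argument supplies a wall on the left. ∎

### B.6 Proof of Theorem 4

Constants in this proof may depend on the model, the data distribution and $\theta_0$.

**For (i): constructing a cell.** Let $n_1,\dots,n_M$ be the normals. Choose $\alpha>0$ so small that every $\|n_j\|\ge2\alpha$ and $\min_j\langle n_j,e\rangle\le-2\alpha$ for every unit vector $e$. Choose small neighborhoods of the folds and of $\theta_0$ on which $\|\nabla_\theta\mu_j-n_j\|\le\alpha$ and $\partial_s\mathcal L(H_j,y)\le-c$.

Let $E_j$ be the set of samples in the $j$th neighborhood with $1/N\le\mu_j(x,\theta_0)\le2/N$. Since $\nabla_x\mu_j\ne0$, the assumptions on the data give $\Pr(E_j)\ge c/N$ for large $N$.

Put $R=4/\alpha$. A sample in $E_j$ is not $R/N$-regular. Indeed, moving from $\theta_0$ along $-n_j$ reaches $\mu_j=0$ within distance $R/(2N)$, and its loss gradient is unbounded there.

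Consider the event that exactly $M$ samples are not $R/N$-regular and that, in order of their indices, they lie in $E_1,\dots,E_M$. Its probability is at least

$$
\binom NM\Big(\frac cN\Big)^M\Big(1-\frac{CR}N\Big)^{N-M},
$$

which is bounded below for large $N$. Work on this event, write $\mu_j(\theta)$ for the function of the $j$th exceptional sample, and set

$$
\Omega=\{\theta:\ \|\theta-\theta_0\|<R/N,\ \mu_j(\theta)>0\text{ for all }j\}.
$$

In this ball, $\min_j\mu_j(\theta)\le2/N-\alpha\|\theta-\theta_0\|$. Thus $\overline\Omega$ lies within $R/(2N)$ of $\theta_0$. The empirical risk is smooth and bounded on $\Omega$.

**For (i): the flow stays in the cell.** Suppose the maximal solution in $\Omega$ ends at a finite time $T$. The energy identity gives $\int_0^T\|\dot\theta\|^2dt<\infty$. The trajectory therefore has finite length and converges to some $\theta_T\in\partial\Omega$. The set $S=\{j:\mu_j(\theta_T)=0\}$ is nonempty. For $j\in S$ and large $N$, Taylor's formula gives

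$$
\langle\nabla\mu_j(\theta_T),\theta_0-\theta_T\rangle\ge1/N-C/N^2>0.
$$

Hence the convex hull of these gradients omits zero. Let $\bar n=\sum_{j\in S}\pi_j\nabla\mu_j(\theta_T)$ be its point of least norm, with convex weights $\pi_j$. Then $\langle\bar n,\nabla\mu_j(\theta_T)\rangle\ge\|\bar n\|^2>0$ for all $j\in S$.

The function $\bar\mu=\sum_{j\in S}\pi_j\mu_j$ is positive along the trajectory and tends to zero as $t\uparrow T$. For fixed $N$, however,

$$
\dot\theta=\frac1N\sum_{j\in S}\frac{-\partial_s\mathcal L(H_j,y_j)}{2\sqrt{\mu_j}}\,\nabla\mu_j+O(1)\qquad\text{as }t\uparrow T.
$$

It follows that $\frac d{dt}\bar\mu(\theta(t))\to+\infty$. A positive function that is eventually increasing cannot tend to zero. This contradiction proves (i).

**For (ii).** For finite $k$, the phantom gradient is a continuous function of $(h^*,x,y,\theta)$, so it is uniformly bounded near $\theta_0$. Almost every sample is $\rho$-regular for some $\rho>0$, so its phantom gradient is continuous at $\theta_0$. Dominated convergence provides $\rho_0>0$ with

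$$
\mathbb E\sup_{\|\theta-\theta_0\|\le\rho_0}\|g(\theta)-g(\theta_0)\|\le\|G\|/4.
$$

Apply the law of large numbers to this supremum and to $g(\theta_0)$. With probability tending to one, $\|G_N(\theta)-G\|\le\|G\|/2$ throughout the ball, which gives the stated inequality. Each step of size $\eta$ taken from inside the ball lowers $\langle\theta,G\rangle$ by at least $\eta\|G\|^2/2$, so the iterates leave it. ∎
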